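# Exponential Lower Bounds for Spatial Classification with Energy-Constrained Mobile Robots: A Threshold at Four Sensors per Station

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how long a team of mobile sensors and charging stations needs to classify the cells of a grid $\mathcal G$. Lin, Nayak, Di Cairano, and Vinod bound this time in terms of $K^{\max}$, the largest number of sensing cycles needed in one epoch, and leave $K^{\max}$ to be estimated by simulation. We determine its worst-case growth under their constraints, in which all sensors fly in synchronized cycles and may not share a cell in flight. We assume that robots may wait, that the roads are connected and pass next to every free cell, and that a cycle has a fixed length, with at least three station moves and at least twice as many sensor moves. With at most three sensors per station, $K^{\max}=O(|\mathcal G|)$, and a polynomial-time planner achieves this bound. With four sensors per station, we construct environments with obstacles and road restrictions in which the mission is feasible, yet every correct policy needs $2^{\Omega(|\mathcal G|)}$ cycles. The exponent is optimal up to a constant factor. For such teams, deciding whether $K^{\max}$ is finite is PSPACE-complete. Estimating a finite $K^{\max}$ within a factor $2^{c|\mathcal G|}$ is PSPACE-hard for some $c>0$.

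## I. Introduction

Drones that recharge on ground vehicles can monitor areas far larger than their flight range. The duration of such a mission depends on how many measurements are needed and on how long it takes to reach the places where they are taken. In this paper, we show that *one additional drone per vehicle can change the worst-case travel time from linear to exponential in the size of the map.*

Lin, Nayak, Di Cairano, and Vinod [1] propose a bi-level algorithm for classifying cells with such a team. In each epoch, a bandit rule selects $D$ goal cells, and an integer program finds the fewest sensing cycles in which the team can visit them. Their Corollary 1 bounds the mission time, with high probability, by $P^{\max}K^{\max}T_d$. Here $P^{\max}$ is an explicit bound on the number of epochs, and $T_d$ is the length of a cycle. They give no bound on $K^{\max}$, but state that it is finite and suggest estimating it by Monte-Carlo simulation.

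For interchangeable robots on a connected graph with no energy limit, plans of linear length exist and can be found by network flow [2]. Routing drones with mobile chargers is commonly treated through traveling salesman formulations [3]. Inapproximability results based on NP-hardness are known for relaying a package between vehicles with restricted workspaces [4]. These results do not address the interaction of recharging with collision avoidance.

The closest hardness results come from the constraint logic of Hearn and Demaine [5], which Solovey and Halperin [6] used to prove PSPACE-hardness for interchangeable square robots. Those reductions use bodies that block each other throughout their motion. In our setting, a station needs extra room only at take-off and landing, and all stations may move several cells in between. Such moves can remove hardness. Křišťan and Svoboda [7] show that reconfiguring independent sets by simultaneous moves is PSPACE-complete for moves of length one, but always possible on connected graphs for moves of length three.

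The main contribution of this work is a threshold for the worst-case planning cost in the model of [1]. Under Assumptions 1 and 2 below, we give: 1) a planner that uses linearly many cycles when each station carries at most three sensors, 2) a lower bound of $2^{\Omega(|\mathcal G|)}$ cycles for four sensors per station, with a matching upper bound for feasible missions, and 3) PSPACE-hardness of even exponentially inaccurate estimates of $K^{\max}$ for such teams.

The lower bound borrows three ideas. Our choice and fork vertices are the OR and AND vertices of [5], where crossings are also removed by a gadget. We handle simultaneous moves with a neutral value, as in Viglietta's asynchronous constraint logic [8]. Formulas with exponentially distant solutions appear in [9]; we use one that can be drawn in linear area.

*Notation:* $|\mathcal S|$ denotes the size of a set $\mathcal S$. Constants, including those in $O(\cdot)$ and $\Omega(\cdot)$, may depend on the cycle parameters $T_d$ and $T_c$.

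## II. Problem statement

*Search environment:* Let $\mathcal G$ be a rectangular grid with obstacles $\mathscr O$, free cells $\mathscr C=\mathcal G\setminus\mathscr O$, and roads $\mathscr R\subseteq\mathscr C$. For $l\in\mathscr C$, the set $N[l]$ consists of $l$ and the free cells among its eight neighbors. A move takes a robot from $l$ to a cell of $N[l]$, so waiting is allowed.

*Search team:* There are $N_d\ge1$ sensors and $N_c$ stations. In a *sensing cycle*, each sensor makes $T_d$ moves, and each station makes $T_c$ moves within $\mathscr R$. Constraints (7)–(10) of [1] require the following.

- No two stations share a cell.
- No two sensors share a cell at steps $1,\dots,T_d-1$.
- At the start and at the end of the cycle, every sensor is on a station.
- At those two times, each station carries at most $C$ sensors. This limit is optional, so we allow $C=\infty$.

**Assumption 1.** $T_c$ and $T_d$ are fixed, with $T_c\ge3$ and $T_d\ge2T_c$.

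The integer program in [1] counts positions rather than moves, which lowers both numbers by one. Every pair $(T_d,T_c)$ tested there satisfies Assumption 1 under either convention.

**Assumption 2.** $\mathscr R$ is connected, and $N[l]\cap\mathscr R\ne\emptyset$ for every $l\in\mathscr C$.

*Configurations:* The *load* of a station is the number of sensors on it, and the station is *loaded* if this number is positive. A *configuration* lists the station cells and their loads. We require loads of at most $C$ and the existence of a *take-off map*, which sends the sensors to distinct cells, each in $N[s]$ for the cell $s$ of its station. Every cycle starts and ends in a configuration. A cycle run backwards is again a cycle.

*Planning cost:* Let $K(X,\mathcal E)$ be the least number of cycles, starting from configuration $X$, in which sensors visit every cell of $\mathcal E\subseteq\mathscr C$. This is the optimal value of the integer program in [1, Algorithm 2] when its horizon is large enough. It is infinite if no plan exists. For an initial configuration $X_0$ and $1\le D\le|\mathcal G|$, define
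$$K^{\max}=\max\{K(X,\mathcal E): X\text{ reachable from }X_0,\ |\mathcal E|\le D\}.$$
The definition in [1] maximizes over all configurations, which can only increase the value.

*Correct policies:* Each free cell $l$ gives Bernoulli measurements with unknown mean $\mu_l$ when a sensor visits it. Fix $0<\theta-\epsilon<\theta+\epsilon<1$ and $0<\delta<1/2$. A policy chooses sensing cycles using past measurements and then outputs a set $\mathcal K$. It is *correct* if, for every $\mu$, with probability at least $1-\delta$ it stops with
$$\{l:\mu_l\ge\theta+\epsilon\}\subseteq\mathcal K\subseteq\{l:\mu_l\ge\theta-\epsilon\}.$$

**Problem 1.** Determine the worst-case growth of $K^{\max}$ for each charger limit $C$, and the resulting limit on correct policies.

**Problem 2.** Determine whether $K^{\max}$ can be estimated efficiently.

## III. Methodology

Three sensors can land on a station using only its own cell and the road cells just ahead of and behind it. A fourth sensor needs an additional cell, for which two stations may compete. The first observation gives a planner. The second lets us encode a Boolean formula in the environment.

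### A. Low-level planner: At most three sensors per station

An *access path* to $l$ is a path $v_0,\dots,v_k=l$ of free cells such that $v_0$ holds a loaded station and $v_0,\dots,v_{k-1}\in\mathscr R$. Let $\phi(l)$ be the least such $k$ in the current configuration. Appendix A constructs two kinds of cycle.

- *Sortie.* If $l$ is within distance $T_c$ of a loaded station through free cells, one cycle visits $l$ and restores the configuration.
- *Advance.* If all loads are at most three and $\phi(l)=k\ge4$, one cycle reduces $\phi(l)$ to at most $\max\{1,k-T_c\}$. It does not increase the largest load.

**Algorithm 1** (input: goals $\mathcal E$ and a configuration with loads at most three)

1. For each goal $l_i$, choose $r_i\in N[l_i]\cap\mathscr R$. Number the goals in the order in which the $r_i$ are first met by a depth-first search of $\mathscr R$, started at the cell $r_0$ of a loaded station.
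2. For $i=1,\dots,|\mathcal E|$:
   - (a) While $\phi(r_i)\ge4$, advance toward $r_i$.
   - (b) If $\phi(l_i)\ge4$, advance once toward $l_i$.
   - (c) Make a sortie to $l_i$.
   - (d) Reverse the cycle of (b), if there was one.

### B. Hard instances: From formulas to networks

*Formulas:* A *formula* is a conjunction of clauses with at most three literals each. We require that no clause contains complementary literals and that the variable–clause incidence graph is connected. Each formula comes with a *target* variable $x^\star$ and an initial solution $\beta_0$ in which $x^\star=0$.

A *flip* passes from one solution to another by changing one variable. Let $\rho(\beta)$ be the least number of flips from $\beta$ to a solution with $x^\star=1$, or $\infty$ if there is no such sequence.

*Networks:* A *network* is a connected multigraph with four kinds of vertices.

- A *switch* has three edges, labeled $0,*,1$, and claims exactly one.
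- A *choice* has three edges and claims exactly one.
- A *fork* has a stem and two branches. It claims either the stem or both branches.
- A *dead end* has one edge and claims nothing.

A *state* specifies the claims of all vertices so that no edge is claimed by both ends. Two states are *adjacent* if no switch claims $0$ in one and $1$ in the other.

The network of a formula has a switch for each variable and one further switch, the *exit*. It has a choice for each clause, with one edge per literal; we repeat literals in shorter clauses. Call the possible claims of these vertices *options*, and declare the following conflicts.

- A clause option for the literal $x$ conflicts with options $0$ and $*$ of $x$.
- A clause option for the literal $\bar x$ conflicts with options $1$ and $*$ of $x$.
- Option $*$ of the exit conflicts with options $0$ and $*$ of $x^\star$.

The edge of an option with no conflict leads to a dead end. The edge of an option with $j\ge1$ conflicts is the root of a binary tree with $j-1$ forks, stems toward the root, and $j$ leaf edges. For each conflict, we identify one leaf edge from each of the two trees.

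*Drawings:* A *drawing of side $s$* places the vertices in $\{0,\dots,s\}^2$ and the edges on lattice paths in this square. Edges meet only at common ends or in right-angle crossings, and edges to dead ends are not crossed. The three edges at a vertex form a T, with two collinear *side arms* and a *leg*. The leg must be the stem at a fork and the $*$-edge at a switch.

A drawing of polynomial side always exists. Place the degree-three vertices on a horizontal line with their legs up, and stop edges to dead ends after one step. Turn the other side arms upward, and give each remaining edge its own horizontal level.

*Crossings:* Scale the drawing by five and replace each crossing as follows, in coordinates centered at the crossing. Draw the square with corners $(\pm2,\pm2)$ and erase its interior. Put *outer forks* at $(0,\pm2)$ and $(\pm2,0)$, with the four cut edges as stems. Put *inner forks* at the four points $(\pm1,\pm2)$. All branches run along the square. The inner stems run vertically to two choices at $(\pm1,0)$, which are joined by an edge. The resulting drawing has no crossings.

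### C. Hard instances: From networks to environments

We describe the free cells as a subset of $\mathbb Z^2$ with four-neighbor adjacency. The map $(x,y)\mapsto(x+y,x-y)$ turns this into the adjacency of Section II, because $\max\{|x+y|,|x-y|\}=|x|+|y|$. All cells outside the image are obstacles. Set
$$h=T_c+1,\qquad \lambda=20h,\qquad \kappa=\lceil T_d/T_c\rceil.$$

*Skeleton:* Scale the crossing-free drawing by $100T_d$. Its lattice points form the *skeleton*, and its degree-three vertices are the *centers*. Shorten the $1$-edge of the exit to its first $\kappa T_c+1$ cells beyond the center. These cells form the *exit road*, and the last one is $l^\star$.

*Gates:* Gates are the only free cells that are not roads. The exit road has none. On every other arm of a center, the first gate is at the following distance from the center.

| Vertex | Side arms | Leg |
|---|---|---|
| Switch | $T_c+1$ | 1 |
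| Choice | 2 | 1 |
| Fork | 1 | 3 |

Also put gates at distances $\lambda$ and $2\lambda$ on these arms, at distance two on both sides of every bend, and at every remaining dead end. Along each edge, fill the straight stretches between these gates with further gates, spaced four or five apart. This is possible because each stretch has length at least 12.

Deleting the gates splits the skeleton into paths, called *tracks*. A track without a center is a *wire track* and has length two or three. A *pad* is a track cell next to a gate, or a cell of the exit road whose distance from the center is a multiple of $T_c$.

```
                                      g           o       o
                                      P         o Q o   o Q o
        g                 g           o         o   o   o   o
g P o o P o o P g     g P P P g     g P g       o   o   o   o
                                                o   o   o   o
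     switch             choice      fork    P o P g P o P g P o P
```

*Fig. 1. The construction for $T_c=3$, with gates (g), pads (P), posts (Q), and other free cells (o). Left: the skeleton near each kind of center. Right: three wire tracks and two bridges.*

*Bridges and leaves:* Consider a gate between two pads, neither of which is a center. Take coordinates with the gate at $(0,0)$ and the pads at $(\pm1,0)$. Add a *bridge*, consisting of the cells $(\pm1,y)$ for $1\le y\le h$, a *post* $(0,h)$, and a *tip* $(0,h+1)$. Every pad that still has only two neighbors receives a *leaf*, which is one new neighbor perpendicular to its track.

Within distance $\lambda$ of a bend, bridges point to the outer side. On side arms, within distance $2\lambda$ of the center, bridges and leaves point away from the leg, except for the link bridges specified next. Elsewhere, either side may be used.

*Links:* At each center, take coordinates with the leg along the positive $y$-axis. At the exit, reflect if necessary so that the exit road lies on the negative $x$-axis. Point the bridges at $(\lambda,0)$ and $(0,\lambda)$ into the first quadrant, and extend their tips straight until they meet at $(\lambda,\lambda)$. Except at the exit, join the bridges at $(-2\lambda,0)$ and $(0,2\lambda)$ in the same way through $(-2\lambda,2\lambda)$. Each new cell whose coordinates are both multiples of $h$ is also a post, and receives a leaf on the outer side.

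*Team:* A configuration is *regular* if it has exactly one station on each post and one on a pad of each track, no other stations, all loads equal to four, and no gate next to two stations. Thus $N_d=4N_c$.

In a regular configuration, a network vertex claims an edge if the station on its track is next to that edge's first gate. A station on the exit road claims option $1$. Appendix B shows that these claims are exactly the states of the network. We let $X_0$ be a regular configuration in which the variable switches read $\beta_0$ and the exit reads $0$.

## IV. Theoretical guarantees

Assumption 1 is in force throughout. We begin with Problem 1.

**Proposition 1** (Three sensors per station). *Under Assumption 2, let $X$ have all loads at most three. Then Algorithm 1 runs in polynomial time and visits $\mathcal E$ in at most $2|\mathscr R|/T_c+4|\mathcal E|$ cycles. In particular, if $C\le3$, then*
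$$K^{\max}\le 2|\mathscr R|/T_c+4D.$$

Appendix A contains the proof. For $C\le3$, the bound holds for every configuration, so it also applies to $K^{\max}$ as defined in [1]. A single corridor shows that the order $|\mathscr R|/T_c$ cannot be improved.

**Proposition 2** (Simulation). *Consider a formula with $n$ variables and a drawing of its network of side $s$. The environment of Section III-C satisfies Assumption 2, fits in a square grid of side $O(s)$, and can be built together with $X_0$ in polynomial time. For every $C\ge4$, including $C=\infty$,*
$$\frac{\rho(\beta_0)}{n}\le K(X_0,\{l^\star\})\le K^{\max}\le D\Big(2\max_\beta\rho(\beta)+\kappa+3\Big),\tag{1}$$
*where $\beta$ ranges over the solutions reachable from $\beta_0$ by flips.*

Appendix B contains the proof. We obtain the next two results by choosing the formula.

**Proposition 3** (Four sensors per station). *There is $c>0$ such that every sufficiently large square grid $\mathcal G$ admits an environment satisfying Assumption 2, a configuration $X_0$ with all loads four, and a cell $l^\star$ for which*
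$$2^{c|\mathcal G|}\le K(X_0,\{l^\star\})\le K^{\max}<\infty\qquad\text{for every }C\ge4.$$
*Conversely, in every instance with finite $K^{\max}$, we have $K^{\max}\le D\cdot11^{|\mathscr R|}$.*

Appendix C contains the proof. On these instances, the integer program of [1] with the single goal $l^\star$ is infeasible unless its horizon is exponential. Changing the high-level planner does not help.

**Corollary 1.** *On the instances of Proposition 3, for every $\mu$, every correct policy uses at least $2^{c|\mathcal G|}$ sensing cycles with probability at least $1-2\delta$.*

*Proof.* Let $A$ be the event that the policy stops after fewer cycles. On $A$, it has no measurement of $l^\star$. Hence the probabilities of $A\cap\{l^\star\in\mathcal K\}$ and $A\cap\{l^\star\notin\mathcal K\}$ do not depend on $\mu_{l^\star}$. Correctness at $\mu_{l^\star}=0$ bounds the first by $\delta$, and correctness at $\mu_{l^\star}=1$ bounds the second by $\delta$. ∎

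**Remark 1.** If one sensor is removed from the exit station in these instances, the remaining team can visit every free cell in $O(|\mathcal G|)$ cycles (Appendix C). A single additional sensor can therefore lengthen the shortest mission exponentially.

We now turn to Problem 2.

**Proposition 4** (Hardness of estimation). *Fix $C\ge4$ or $C=\infty$, and consider instances that satisfy Assumption 2 and have all initial loads equal to four.*

1. *Deciding whether $K^{\max}$ is finite is PSPACE-complete.*
2. *For some $c'>0$, estimating $K^{\max}$ within a factor $2^{c'|\mathcal G|}$ is PSPACE-hard, even if $K^{\max}$ is promised to be finite.*

*Both statements also hold for the cost $K(X_0,\{l\})$ of one given goal $l$.*

Appendix D contains the proof. Unless $\mathrm{BPP}=\mathrm{PSPACE}$, no polynomial-time Monte-Carlo method achieves this accuracy with probability $2/3$ on all such instances. Unless $\mathrm{NP}=\mathrm{PSPACE}$, there is no polynomial-time construction of an integer linear program that is feasible exactly when a given goal can be visited.

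## V. Conclusion

Under Assumptions 1 and 2, the factor $K^{\max}$ in the completion-time guarantee of [1] is at most linear when stations have at most three chargers. With four or more chargers, or no limit, a feasible mission can be exponentially long for every correct policy. The optional charger constraint of [1] thus determines whether a polynomial worst-case guarantee is possible.

The lower bounds are worst-case statements. They use obstacles, free cells closed to stations, and the requirement that all sensors occupy distinct cells during a cycle. They do not cover variants in which sensors stay parked together or fly at different altitudes. Whether exponential missions occur when $\mathscr R=\mathscr C$ remains open.

## Appendix

### A. Proof of Proposition 1

*Claim 1:* Sorties exist, for arbitrary loads.

*Proof of Claim 1:* Let $v_0,\dots,v_k=l$ be a shortest path of free cells from a loaded station, with $k\le T_c$. If $k=0$, all sensors take off, wait, and land. Otherwise, choose a take-off map that uses $v_1$. One exists, since a sensor of $v_0$ can be redirected to $v_1$ if that cell is unused.

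After take-off, let $v_j$ be the last occupied cell of the path, so $j\ge1$. Its sensor flies to $l$ and back while the others wait. It returns by step $1+2(k-j)\le T_d-1$. All sensors land at step $T_d$ by reversing the take-off. □

*Claim 2:* Advances exist.

*Proof of Claim 2:* Let $v_0,\dots,v_k=l$ be a shortest access path, with $k\ge4$. Let $a\le3$ be the load at $v_0$, and put $b=\min\{T_c,k-1\}\ge3$. By minimality, no loaded station lies on $v_1,\dots,v_k$, and none is adjacent to any of $v_2,\dots,v_k$. Hence no take-off map uses $v_2,\dots,v_k$.

Among the stations on $v_0,\dots,v_b$, the one with the largest index drives to $v_b$. All other stations wait.

Fix a take-off map, and let $Z$ be the set of cells it assigns to sensors not starting at $v_0$. Order $N[v_0]$ with $v_1$ first and $v_0$ second. Redirect the sensors of $v_0$ to the set $Y$ of the first $a$ cells of $N[v_0]\setminus Z$.

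At each of the steps $2,\dots,a+1$, remove the last cell $y$ from $Y$ and shift the sensors by one position along $y,v_0,v_1,v_2$. If $y$ is $v_0$ or $v_1$, use only the part of $v_0,v_1,v_2$ that starts at $y$. By our ordering, all cells of this sequence before $v_2$ are occupied. The net effect is that $y$ is vacated and one sensor enters $v_2$.

The $i$-th sensor to enter $v_2$ does so at step $i+1$. It continues by one cell per step and stops at $v_{b+2-i}$ at step $b+1\le T_d-1$. These sensors move in single file, so they do not collide. At step $T_d$, they land on $v_b$.

The other sensors occupy exactly $Z$. Each lands on the station that launched a sensor to its current cell. The positive loads therefore have the same values as before, and now $\phi(l)\le k-b=\max\{1,k-T_c\}$. □

Let $d_i$ be the road distance from $r_{i-1}$ to $r_i$. The depth-first order gives $\sum_i d_i\le2|\mathscr R|$. Suppose that $\phi(r_{i-1})\le3$ at the start of iteration $i$, as is true for $i=1$. Then $\phi(r_i)\le3+d_i$, so step (a) takes at most $\lceil d_i/T_c\rceil$ cycles.

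After (a), we have $\phi(l_i)\le4$. After (b), we have $\phi(l_i)\le3\le T_c$, so the sortie is possible. Step (d) restores $\phi(r_i)\le3$. The total number of cycles is at most
$$\sum_i\big(\lceil d_i/T_c\rceil+3\big)\le2|\mathscr R|/T_c+4|\mathcal E|.$$
Each cycle is computed by a shortest-path search and a bipartite matching. ∎

### B. Proof of Proposition 2

Call $\alpha\in\{0,*,1\}^n$ *valid* if every clause has a literal made true by a coordinate of $\alpha$ other than $*$.

*Claim 3:* Values $\alpha$ for the variable switches and $e$ for the exit extend to a state if and only if $\alpha$ is valid and either $e\ne*$ or $\alpha(x^\star)=1$. This remains true after the crossings are replaced.

*Proof of Claim 3:* If an option is selected, the first fork of its tree cannot claim its stem, so it claims both branches. By induction, all leaf edges of the tree are claimed from its side. Thus conflicting options cannot both be selected.

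Conversely, take any selection without conflicts. Let the forks in the trees of selected options claim their branches, and let all other forks claim their stems. This is a state. The first assertion now follows from the list of conflicts.

In a crossing gadget, the two choices cannot both claim their common edge, so one claims the stem of an inner fork. That fork claims its branches, which forces the two neighboring outer forks to claim their stems. The gadget therefore claims at least one half of each of the two crossing edges.

Conversely, any pair consisting of one half of each edge can be the only external claims. Let the two corresponding outer forks claim their stems, and let the inner fork between them claim its branches. Let the adjacent choice claim that fork's stem, and let the other choice claim the common edge. The other inner forks claim their stems, and the other outer forks claim their branches.

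Claims outside the gadget thus extend to it exactly when neither crossing edge is claimed by both ends. Replacing the crossings one at a time proves the second assertion. □

*Claim 4:* The environment satisfies Assumption 2 and has the following properties.

1. Every free cell has at most three free neighbors. Those with three are exactly the pads and posts.
2. A post is at distance greater than $T_c$ from every other post and every pad. Every road path between different tracks passes through a post.
3. Pads of different tracks have intersecting neighborhoods only if they are the two neighbors of a gate. The intersection is then that gate.

*Proof of Claim 4:* We check that the attachments create no unintended adjacencies. Along a straight line, pads carrying different bridges or leaves are at least two apart. Near a bend, bridges on the two outer sides do not touch.

Near a center, attachments of the leg lie in $y\ge2$ and $|x|\le h+1$. Attachments of the side arms lie in $y<0$, except for the link bridges, which have $|x|\ge\lambda-1$. Links extend beyond the tips, away from all other bridges, and the two links at a center lie in different quadrants. They stay within $2\lambda+1<30T_d$ of the center in each coordinate, while the drawing was scaled by $100T_d$.

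Properties 1–3 now follow from the construction. In particular, a bridge post is at distance $h+1$ from its pads, and consecutive posts on a link are $h$ apart.

Bridges connect all wire tracks of an edge, and links connect the wire tracks of the edges at a center. The track of a center is joined to these by a bridge, since some arm has its first gate at distance at least two. As the network is connected, so is $\mathscr R$. Every gate is next to a pad, which gives Assumption 2. □

*Claim 5:* A cycle that starts in a regular configuration ends in a regular one. Two regular configurations are joined by a cycle if and only if, on each track, the two station positions are at most $T_c$ apart.

*Proof of Claim 5:* At step $T_d-1$, the sensors occupy distinct cells. By property 1, at most four can then land on any station. Since $N_d=4N_c$, exactly four land on each. So every station ends on a pad or post, and the neighborhoods of the stations are disjoint. By property 2, each station ends on its own post, or on its own track within distance $T_c$ of its start. This proves regularity and necessity.

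For sufficiency, let the sensors of each station occupy its whole neighborhood at step 1. If the station does not move, they wait there. Otherwise, let it move along its track through $v_0,\dots,v_d$, where $1\le d\le T_c$. Let $u_1,u_2$ be the neighbors of $v_0$ other than $v_1$, and let $w_1,w_2$ be the neighbors of $v_d$ other than $v_{d-1}$.

The sensors on $v_1,v_0,u_1,u_2$ follow this path in single file, in that order, with the last one waiting for one step. The first reaches $w_1$ at step $d+1$. The others reach $w_2,v_d,v_{d-1}$, respectively, at step $d+2\le T_d-1$. All four land at step $T_d$.

By property 3, sensors of different stations can meet only at a gate. By regularity, that gate is a cell $u_i$ for one station and a cell $w_j$ for the other. The first station's sensors do not use it after step 2. If the second station has $d\ge2$, its sensors do not enter the gate before step 3. The case $d=1$ occurs only at a choice, where each pad has just one gate. We name that gate $w_2$, and it is entered at step 3. □

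*Claim 6:* The claims read from regular configurations are exactly the states of the network. Each cycle joins adjacent states. If the exit reads $0$ or $*$ in two adjacent states, any regular configurations representing them are joined by a cycle.

*Proof of Claim 6:* An edge other than the exit road that has $t$ wire tracks has $t+1$ gates. Each of its wire stations is next to exactly one gate. So at most one end of the edge can claim it.

Conversely, given a state, choose for each such edge an end that does not claim it. Put every wire station of the edge on its pad nearer to that end, and place the other stations according to the claims. The result is regular.

Tracks other than those of switches have length at most $3\le T_c$. At a switch, the $*$-pad is at distance $T_c$ from the $0$-pad and from the nearest $1$-pad, and these two are $2T_c$ apart. The remaining assertions follow from Claim 5. □

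*Claim 7:* From any regular configuration, every free cell outside the exit road and its leaves can be visited within two cycles.

*Proof of Claim 7:* Each such cell is within $T_c-1$ of a gate or within $T_c$ of a post. Indeed, cells of switch tracks are within $\lfloor T_c/2\rfloor+1\le T_c-1$ of a gate. Cells of other tracks, leaves of pads, and the bridge cells $(\pm1,1)$ are within two of a gate. All other cells of bridges and links, including their leaves, are within $h-1=T_c$ of a post.

Every post holds a station. If no station is next to a given gate, one cycle moves the station of an adjacent wire track next to it, by Claim 5. A sortie then visits the required cell. □

*Lower bound in (1):* Consider any plan from $X_0$. Let $\alpha_t$ give the values of the variable switches after $t$ cycles. Let $\beta_t$ assign to each variable its most recent value other than $*$.

Both $\beta_t$ and $\beta_{t+1}$ agree with $\alpha_t$ wherever $\alpha_t\ne*$, because no switch passes between $0$ and $1$ in one cycle. Since $\alpha_t$ is valid, every assignment with this property is a solution. Thus $\beta_{t+1}$ can be reached from $\beta_t$ by at most $n$ flips.

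The cell $l^\star$ is farther than $T_d$ from every pad and post outside the exit road. A cycle that visits it must therefore start with a station on that road. At some earlier time $t$, the exit read $*$, and Claim 3 gives $\beta_t(x^\star)=1$. Hence $nt\ge\rho(\beta_0)$.

*Upper bound in (1):* It suffices to bound the cost of one goal from any reachable configuration. By Claim 7, we may assume that the goal is on the exit road or is one of its leaves.

Suppose that the exit reads $0$. One cycle changes $\alpha_t$ to $\beta_t$, which is reachable from $\beta_0$ by the argument above. Each flip can be performed in two cycles, by passing the flipped variable through $*$. The intermediate vector is valid because both assignments are solutions and no clause has complementary literals. After $\rho(\beta_t)$ flips, one more cycle moves the exit to $*$.

Once the exit reads $*$ or $1$, its station can reach any pad of the exit road within $\kappa$ cycles. A sortie then visits the goal. The total is at most $2\rho(\beta_t)+\kappa+3$.

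Finally, the construction scales the drawing by a constant, and the proofs of Claims 3 and 6 give $X_0$ explicitly. ∎

### C. Proof of Proposition 3 and Remark 1

Let $\Phi_m$ have variables $y_{i,j}$ for $1\le i\le m$ and $1\le j\le4$. Its clauses are $\bar y_{i,j+1}\vee y_{i,j}$ for $j\le3$ and, for $i\ge2$,
$$y_{i,1}\vee\bar y_{i-1,1},\qquad \bar y_{i,4}\vee\bar y_{i-1,1},\qquad \bar y_{i,2}\vee y_{i,3}\vee y_{i-1,4}.$$
The initial solution is all zeros, and the target is $y_{m,4}$. A solution is determined by the digits $z_i=\sum_j y_{i,j}\in\{0,\dots,4\}$, and a flip changes one digit by one. The displayed clauses say
$$z_i\in\{0,4\}\Rightarrow z_{i-1}=0,\qquad z_i=2\Rightarrow z_{i-1}=4.\tag{2}$$

*Claim 8:* $2^{m+1}\le\rho(\beta_0)<\infty$.

*Proof of Claim 8:* Moving $z_1$ between $0$ and $4$ takes at least four flips. When $z_i$ moves between $0$ and $4$ in either direction, it passes through $2$. By (2), $z_{i-1}$ then moves from $0$ to $4$ and back. Induction shows that at least $2^{i+1}$ flips are needed.

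For finiteness, we define a flip sequence $S_i$ for $\Phi_i$ that starts at zero and ends with $z_i=4$ and all lower digits zero. Let $S_1$ raise $z_1$ four times. For $i\ge2$, set $z_i=1$, run $S_{i-1}$, raise $z_i$ to $2$ and then $3$, run $S_{i-1}$ backwards, and set $z_i=4$. Every step satisfies (2). □

Divide the network of $\Phi_m$ into $m$ blocks. Block $i$ contains the switches of digit $i$, the clauses whose largest digit index is $i$, and their trees. Block $m$ also contains the exit. Each block has bounded size, and edges between blocks join only consecutive blocks.

Place the blocks in a $\lceil\sqrt m\rceil\times\lceil\sqrt m\rceil$ array of squares, traversing the rows in alternating directions. Consecutive blocks occupy neighboring squares. Since crossings are allowed, squares of constant size suffice to route all edges. The drawing has side $O(\sqrt m)$.

A large square grid therefore holds the environment for some $m=\Omega(|\mathcal G|)$, with unused cells as obstacles. By (1) and Claim 8,
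$$K(X_0,\{l^\star\})\ge\frac{2^{m+1}}{4m}\ge2^{c|\mathcal G|}.$$
Flips are reversible, so every reachable $\beta$ has finite $\rho(\beta)$. Thus $K^{\max}$ is finite by (1).

For the converse, a take-off map limits every load to nine. Each road cell has either no station or a station with one of ten loads, so there are at most $11^{|\mathscr R|}$ configurations. In a shortest plan for one goal, all cycles start from different configurations. Visiting the goals one at a time gives $K^{\max}\le D\cdot11^{|\mathscr R|}$. ∎

For Remark 1, the plans of Claim 7 remain valid when one sensor's trajectory is deleted. To serve the exit road, let the exit station advance $T_c$ cells per cycle while the other stations wait and their sensors hover. Its three sensors fly in single file to the three track cells centered at the new pad, so they do not need the gate on the leg. Every free cell can thus be visited within $\kappa+2$ cycles of the start. Reversing each such plan before the next one visits all free cells in at most $2(\kappa+2)|\mathscr C|$ cycles. ∎

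### D. Proof of Proposition 4

We use the following result [5, Theorem 5]. Consider a cubic multigraph whose edge weights at each vertex are $(1,1,2)$ or $(2,2,2)$. An orientation is legal if every vertex has incoming weight at least two. Given a legal orientation and an edge, it is PSPACE-complete to decide whether that edge can be reversed by a sequence of single-edge reversals through legal orientations.

Introduce one variable per edge, indicating whether it is reversed. Each vertex constrains at most three variables, and we write one clause for each forbidden assignment of them. Keep only the component containing the variable $x'$ of the given edge. We obtain a formula $\Psi$, with $n$ variables and target $x'$, for which deciding $\rho(\beta_0)<\infty$ is PSPACE-hard. By (1), this proves hardness in part 1 for both quantities.

For membership, a nondeterministic algorithm can guess one cycle at a time while storing only the current configuration. Savitch's theorem then places the single-goal problem in PSPACE. By reversibility, $K^{\max}$ is finite exactly when every free cell can be visited from $X_0$, and the cells can be checked one at a time.

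For part 2, introduce a new target $x^\star$, initially zero, and consider
$$\Psi\wedge\Phi_m\wedge(\bar x^\star\vee x'\vee y_{m,4}).$$
Let $s_0$ be the side of a polynomial-size drawing for $\Psi$. Take $m=\max\{s_0^2,4n,m_0\}$, where $m_0$ is a sufficiently large constant. Place the two drawings next to each other and join them, which changes only a bounded number of vertices and edges. The result has side $O(\sqrt m)$, so $|\mathcal G|=O(m)$. The target can always be reached through $\Phi_m$, so $K^{\max}$ is finite.

Suppose that $x'$ can become $1$ in $\Psi$. From any reachable solution with $x^\star=0$, fewer than $2^n$ flips set $x'=1$, and one more sets $x^\star=1$. By (1),
$$K(X_0,\{l^\star\})\le K^{\max}\le D(2^{n+1}+\kappa+3)=O(m\,2^{m/4}).$$
Otherwise, $x'$ stays zero, and $x^\star=1$ requires $y_{m,4}=1$. By (1) and Claim 8,
$$K^{\max}\ge K(X_0,\{l^\star\})\ge\frac{2^{m+1}}{n+4m+1}.$$
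The ratio of these two bounds exceeds $2^{m/2}$ when $m_0$ is large enough. Choose $c'>0$ so that $2c'|\mathcal G|\le m/2$ for all these instances. An estimate of either quantity within a factor $2^{c'|\mathcal G|}$ then distinguishes the two cases. ∎
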